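# The Optimal Communication Budget of Federated Ensembles for Density Estimation with Latent Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $q$ pre-trained density estimators can be trained in federated learning by sending each client only a few of them. We determine how few. In our setting, each client holds independent samples from one of $p$ unknown domains and reports only functions of the likelihoods computed by the predictors it receives. The target is the ensemble bound of Hamer, Mohri, and Suresh: a relative entropy to the population no larger than the average, over domains, of the error of the best single predictor.

For $q\ge 2p$, we prove that the smallest budget with which this bound can be approached is exactly $\lfloor\log_2p\rfloor+2$ predictors per client, in the worst case over predictors and given enough clients and local samples. We assume no bound on likelihood ratios and no separation between domains, and each client returns one bit. At fixed accuracy, a budget of $O(\log^2p)$ suffices with polylogarithmically many samples per client and quasi-polynomially many clients. If domain frequencies are at least inverse-polynomial, a budget of $O(p^c\log p)$, for any fixed $c>0$, suffices with polynomial samples, clients, and time. Local data are essential: with $m$ samples per client, the budget must be $\Omega(p^{1/(4m^2)})$.

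## 1. Introduction

In federated learning, a server trains a model on data that stay on client devices (McMahan et al., 2017). Since the model has to travel to the clients, their bandwidth and memory limit its size. Hamer, Mohri, and Suresh (2020) proposed a way around this limit. The server keeps $q$ pre-trained predictors, learns only their mixture weights, and sends each client a small number $C$ of the predictors.

Their motivation was language modeling, and they gave two kinds of results. The first is an existence theorem. If the clients belong to $p$ domains, each within relative entropy $\epsilon$ of some predictor, then some ensemble is within $\epsilon$ of the population. The second is an algorithm, FedBoost, whose excess loss is of order $1/\sqrt T+1/C$ after $T$ rounds when the derivatives of the loss are bounded.

These results do not combine into a guarantee for general language models. The derivatives of the logarithmic loss are likelihood ratios. On long sequences these ratios can be exponentially large, and the predictors sent to a client may carry almost none of the ensemble's likelihood. The question behind the proposal thus remains: how many predictors must a client receive for the server to find an ensemble as good as the existence theorem promises?

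We show that the answer is governed by the number of domains and not by the size of the ensemble. Neither the server nor a client knows the client's domain, and clients report only functions of the likelihoods they compute. For $q\ge2p$, the smallest budget that reaches the promised error to any accuracy $\delta$, uniformly over predictors, is
$$\lfloor\log_2p\rfloor+2 .$$
Larger budgets reduce the other costs, as the following table shows. Here $L=\log(pq/\delta)$.

| | Predictors per client | Samples per client | Clients |
|---|---|---|---|
| Theorem 3 | $\lfloor\log_2p\rfloor+2$ | $e^{O(L^2/\delta^2)}$ | $e^{O(L^3/\delta^2)}$ |
| Theorem 2 | $O(\log^2 2p)$ | $O(L^{12}/\delta^4)$ | $(pq/\delta)^{O(\log^2 2p)}$ |
| Theorem 4, for fixed $c\in(0,1]$ and frequencies at least $\lambda_0$ | $O(p^c\log 2p)$ | $\tilde O(p^2/\delta^2)$ | $\mathrm{poly}(p,q,1/\delta,1/\lambda_0)$ |

The results have several further features.

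- **Generality.** The predictors and domains are arbitrary, and the approximation error enters with leading constant one.
- **Privacy.** Each client returns one bit. Randomized response therefore gives local differential privacy at level $\varepsilon_0\le1$, with $O(1/\varepsilon_0^2)$ times as many clients.
- **Rounds and computation.** The algorithms of Theorems 2 and 3 use a single round, followed by an exhaustive search at the server. That of Theorem 4 is adaptive and, in the regime above, runs in polynomial time.
- **Necessity of local data.** For $q\ge p$, a budget polylogarithmic in $p$ requires $\Omega(\sqrt{\log p/\log\log p})$ samples per client, however many clients there are (Theorem 6).

### 1.1. Related work

The ensemble framework and our benchmark are due to Hamer et al. (2020), who use the domain model of Mohri et al. (2019). Clustered federated learning also considers latent domains, but its standard algorithm sends every cluster model to every participating client (Ghosh et al., 2020). Parfenov et al. (2026) study a different communication problem for ensembles, the exchange of logits during joint training.

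Evaluating a few predictors per example is a form of learning with limited attribute observation. Two attributes suffice for the squared loss (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012). No fixed number gives arbitrary precision for the absolute or hinge loss (Bullins et al., 2016). Likewise, rankings of proper subsets of candidates do not determine a plurality winner (Halpern et al., 2024). We avoid such obstructions by using the fact that a client holds several samples from one domain.

Our closest technical source is population recovery (Dvir et al., 2012; Wigderson & Yehudayoff, 2016). The halving argument of Wigderson and Yehudayoff shows that a distribution on $p$ strings is determined by its marginals on $O(\log p)$ coordinates, with errors amplified by $p^{O(\log p)}$. De et al. (2018) treat sparse mixtures of rankings, and Goaoc et al. (2015) give short inclusion–exclusion formulas for small Venn diagrams. Part (i) of our Lemma 3 and the prefix search in Theorem 4 adapt population recovery directly.

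In our problem, however, domains are clouds of real vectors that may overlap, and a single cloud can meet exponentially many Venn regions. Such softness can matter: mixtures of subcubes are determined by logarithmic-order moments, while general mixtures of product distributions are not (Chen & Moitra, 2019). To our knowledge, the treatment of overlapping clouds in Theorem 1(ii), the reductions from the unbounded logarithmic loss, and the two lower bounds are new.

## 2. Learning scenario

### 2.1. Domains and losses

The base predictors $h_1,\dots,h_q$, with $q\ge2$, are positive densities with respect to a fixed measure on a set $\mathcal Y$. For a nonnegative vector $\alpha$, let $h_\alpha=\sum_j\alpha_jh_j$. We write $\mathrm{KL}(\mathcal D\|h)=\mathbb E_{\mathcal D}\log(\mathcal D/h)$, even when $h$ is not normalized. This function is jointly convex.

An *instance* consists of at most $p$ domains $\mathcal D_k$ with frequencies $\lambda_k$. Its population is $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$. Define
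$$\epsilon_k=\min_j\mathrm{KL}(\mathcal D_k\|h_j),\qquad \bar\epsilon=\sum_k\lambda_k\epsilon_k,$$
and assume these are finite. Let $\Delta_q$ be the probability simplex. We call $\alpha\in\Delta_q$ *$\delta$-accurate* if
$$\mathrm{KL}(\mathcal D_\lambda\|h_\alpha)\le\bar\epsilon+\delta. \tag{1}$$
Adding $\sum_k\lambda_k\mathrm{KL}(\mathcal D_k\|\mathcal D_\lambda)$ to both sides gives, up to $\delta$, the ensemble bound of Hamer et al. (2020, Lemma 3), with the average error in place of the largest.

When $\bar\epsilon=0$, (1) says that the population itself is learned. When $\bar\epsilon>0$, the best ensemble may beat $\bar\epsilon$, and we do not claim to match it.

### 2.2. Federated ensembles under a budget

There are $T$ independent clients. Each draws a hidden domain $\mathsf k\sim\lambda$ and then $m$ independent samples $y_1,\dots,y_m$ from $\mathcal D_{\mathsf k}$. The server knows the predictors and $p$.

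A *protocol with budget $C$* sends each client at most $C$ predictors in total, possibly adaptively and over several rounds. A client that has received the set $S$ uses its data only through the *table* $(h_j(y_t))_{j\in S,\,t\le m}$. The gradients computed in FedBoost have this form.

We call $C$ *sufficient* for $(p,q)$ if, for every $\delta>0$, there are $m$ and $T$ depending only on $p,q,\delta$ with the following property. For every choice of predictors, some protocol with budget $C$ is $\delta$-accurate with probability at least $2/3$ on every instance.

## 3. Ensembles from low-order comparisons

We first show that pairwise comparisons between predictors determine good weights for each domain. We then show that the distribution of these comparisons across domains can be recovered by observing a few at a time.

### 3.1. Definitions

Fix $\delta\in(0,1/2]$ and let $B=\log(q/\delta)$. For a nonnegative vector $\beta$, let $\tilde\beta=(1-\delta)\beta+(\delta/q)\mathbf 1$. Then $h_{\tilde\beta}\ge e^{-B}h_j$ for all $j$.

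For $A>0$, let $\psi^A_{ij}(y)$ be $\log(h_i(y)/h_j(y))$ clipped to $[-A,A]$, as in robust testing (Huber, 1965). The matrix $u^A(\mathcal D)=(\mathbb E_{\mathcal D}\,\psi^A_{ij})_{i,j}$ is antisymmetric.

Given statistics $\psi:\mathcal Y\to[-1,1]^n$, the *profile* of domain $k$ is $u_k=\mathbb E_{\mathcal D_k}\psi$. A distribution $\hat P$ on $\mathbb R^n$ is *$\rho$-close* if $\hat V\sim\hat P$ can be coupled with $\mathsf k\sim\lambda$ so that
$$\Pr\big[\|\hat V-u_{\mathsf k}\|_\infty>\rho\big]\le\rho .$$

A *constraint* is a set $\{v:\pm v_i\le\theta\}$ or its complement. A *box of width $s$* is an intersection of at most $s$ constraints. All distances in $\mathbb R^n$ are in the sup norm, and $Q^{+\xi}$ is the closed $\xi$-neighborhood of $Q$. A distribution is *$(p,\gamma)$-concentrated* if it is supported on a union of $p$ closed cubes of radius $\gamma$.

### 3.2. From comparisons to weights

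Our first rule is the von Neumann winner (Dudík et al., 2015) of the clipped comparisons. For a matrix $v$, let $\beta(v)$ minimize $\max_i\sum_jv_{ij}\beta_j$ over $\beta\in\Delta_q$.

**Lemma 1.** *If every entry of $v$ is within $\delta$ of that of $u^B(\mathcal D_k)$, then $\mathrm{KL}(\mathcal D_k\|h_{\tilde\beta(v)})\le\epsilon_k+4\delta$. If $\hat P$ is finitely supported and $(\delta/B)$-close for the statistics $(\psi^B_{ij}/B)_{i,j}$, then $\alpha=\mathbb E_{\hat P}\,\tilde\beta(B\hat V)$ is $5\delta$-accurate.*

*Proof.* Write $u=u^B(\mathcal D_k)$ and $\beta=\beta(v)$. An antisymmetric game has value zero, so $\sum_ju_{ij}\beta_j\le2\delta$ for all $i$. For each $i$,
$$h_{\tilde\beta}\ge(1-\delta)\sum_j\beta_j\max(h_j,e^{-B}h_i).$$
By Jensen's inequality and $-\log(1-\delta)\le2\delta$,
$$\log\frac{h_i}{h_{\tilde\beta}}\le2\delta+\sum_j\beta_j\min\Big(\log\frac{h_i}{h_j},B\Big)\le2\delta+\sum_j\beta_j\psi^B_{ij}.$$
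Taking expectations, with $h_i$ the best predictor for $\mathcal D_k$, proves the first claim.

Every $\beta$ satisfies $\mathrm{KL}(\mathcal D_k\|h_{\tilde\beta})\le\epsilon_k+B$. Joint convexity, applied to the coupling, therefore gives $\mathrm{KL}(\mathcal D_\lambda\|h_\alpha)\le\bar\epsilon+4\delta+(\delta/B)B$. ∎

Under this rule, a client needs up to $2s$ predictors to compute $s$ comparisons. To reach the optimal budget, we want the weight of $h_j$ to depend only on comparisons with $h_j$, so that $s+1$ predictors suffice. Set
$$\kappa=\frac{\log q}{\delta},\qquad N_0=\Big\lceil\frac{\log q+\kappa B}{\delta}\Big\rceil,\qquad A_r=2^rB,$$
and define
$$\beta^\circ_j(\mathcal D)=\frac1{N_0}\sum_{r=0}^{N_0-1}\frac{1}{\sum_i\exp\big(\kappa\,u^{A_r}_{ij}(\mathcal D)\big)}. \tag{2}$$

**Lemma 2.** *The vector $\beta=\beta^\circ(\mathcal D_k)$ satisfies $\sum_j\beta_j\le1$ and $\mathrm{KL}(\mathcal D_k\|h_{\tilde\beta})\le\epsilon_k+4\delta$.*

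Without clipping, each term of (2) would be a softmax. Clipping can create cycles among the comparisons, and cycles lose mass. The proof, in Appendix A.1, shows that this loss telescopes over the scales $A_r$.

### 3.3. From low-order marginals to profiles

**Theorem 1.** *There is an absolute constant $c_0>0$ for which the following holds. Let $\rho\in(0,1/2]$, $\Lambda=\log(2p/\rho)$, and $\eta=\rho/\big(2p(2p+1)^{\log_22p}\big)$. Suppose that either*

*(i) $s=\lfloor\log_2p\rfloor+1$ and $0<\gamma\le c_0\rho^2/(p\Lambda^2)$, or*

*(ii) $s=\lfloor5\log_2^2(2p)\rfloor$ and $0<\gamma\le c_0\rho^2/\Lambda^3$.*

*If two $(p,\gamma)$-concentrated distributions $P$ and $\hat P$ agree within $\eta$ on every box of width $s$, then they have a coupling with $\Pr[\|V-\hat V\|_\infty>\rho]\le\rho$.*

The dimension $n$ does not appear. In case (ii), the projections of the cubes may cover the entire range of every coordinate, so that every threshold cuts some cube. The next lemma handles this.

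**Lemma 3.** *Let $\mathcal X\subseteq\mathbb R^n$ be a union of $N\ge2$ closed cubes of radius $\gamma>0$, let $Q$ be a product of compact intervals, and let $K\ge2$. Suppose that either*

*(i) $\xi=4N\gamma$ and $s=\lfloor\log N/\log\frac K{K-1}\rfloor$, or*

*(ii) $K=2$, $\xi=2\gamma\log_2(8N)$, and $s=\lfloor5\log_2^2N\rfloor$.*

*Then there is a box $Q'\supseteq Q$ with $Q'\cap\mathcal X\subseteq Q^{+\xi}$ whose indicator equals, on $\mathcal X$, a signed sum of at most $W=(N+1)^{\lfloor\log_KN\rfloor}$ indicators of boxes of width $s$. In case (i), the sum can be computed in time $W\cdot\mathrm{poly}(N,n)$.*

The proof is in Appendix A.2. The main idea for case (ii) is to move the faces of $Q$ by independent exponential amounts. If many faces then pass near the median of a family of cubes, some face almost certainly excludes half of the family outright.

*Proof of Theorem 1.* Take $\xi$ and $W$ from Lemma 3, with $K=2$ and the $N=2p$ cubes of $P$ and $\hat P$. Let $\sigma=2(\xi+\gamma)$. Moving each point to the center of a cube of $P$ that contains it turns $P$ into a distribution $\mu$ with at most $p$ atoms.

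We group the atoms by region growing (Leighton & Rao, 1999; Indyk, 2001). Let
$$\nu=\frac{\rho}{4\log_22p},\qquad J=\Big\lceil\frac{\log(4p/\rho)}{\log(1+\nu)}\Big\rceil=O(\Lambda^2/\rho).$$
Discard the atoms of mass below $\rho/(4p)$ and place the others in one group.

Suppose a group has extent greater than $2J\sigma$ in some coordinate. One of its atoms then has a value $a$ more than $J\sigma$ from the unweighted median, say below it. For $0\le j\le J$, let $G_j$ consist of the atoms of the group with value at most $a+j\sigma$. Each $G_j$ contains at most half of the group's atoms. Since $\mu(G_0)\ge\rho/(4p)$, some $j<J$ satisfies $\mu(G_{j+1})\le(1+\nu)\mu(G_j)$. Discard $G_{j+1}\setminus G_j$, charge its mass proportionally to $G_j$, and split what remains of the group into $G_j$ and the rest. Repeat while possible.

An atom is charged at most $\log_2p$ times, so the total discarded mass is at most $\rho/2$. The final groups have diameter at most $2J\sigma$, and any two are separated by more than $\sigma$ in some coordinate.

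For a final group $G$, let $Q_G$ be the $\gamma$-neighborhood of its bounding box. The sets $Q_G^{+\xi}$ are disjoint. Their diameter is at most $(2J+1)\sigma$, which is at most $\rho$ when $c_0$ is small enough. By Lemma 3,
$$\hat P(Q_G^{+\xi})\ge\hat P(Q_G')\ge P(Q_G')-W\eta\ge\mu(G)-W\eta .$$
Also $P(Q_G^{+\xi})\ge\mu(G)$. Hence some coupling places $V$ and $\hat V$ in the same set $Q_G^{+\xi}$ with probability at least $1-\rho/2-pW\eta\ge1-\rho$. ∎

## 4. Algorithms

Given statistics $\psi$ and a value $\gamma$ with $1/\gamma$ an integer, let $V$ be a client's average $\frac1m\sum_t\psi(y_t)$, rounded coordinatewise to the nearest multiple of $\gamma$. No client computes all of $V$. To decide whether $V$ lies in a box of width $s$, it needs only the predictors used by $s$ coordinates.

By Hoeffding's inequality,
$$\Pr\big[\|V-u_{\mathsf k}\|_\infty>\gamma\big]\le2ne^{-m\gamma^2/8}. \tag{3}$$
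Define $V'$ to be the rounding of $u_{\mathsf k}$ on this event and $V$ otherwise. Its law $P'$ is $(p,\gamma)$-concentrated, and $\|V'-u_{\mathsf k}\|_\infty\le\gamma$ always.

### 4.1. Standard federated ensemble

> **Algorithm FedSurvey**
>
> **Input:** statistics $\psi$, accuracy $\rho$, failure probability $\delta'$.
>
> **Parameters:** $s,\eta$ and the largest $\gamma$ with $1/\gamma$ an integer allowed by Theorem 1(i) or (ii). Let $M=(6n/\gamma)^s$ and $T_0=\lceil8\eta^{-2}\log(2M/\delta')\rceil$.
>
> 1. For each of the at most $M$ distinct nonempty boxes $U$ of width $s$ on the grid, in parallel:
>    - Send $U$ and the predictors it uses to $T_0$ new clients.
>    - Receive the bit $\mathbf 1[V\in U]$ from each, and let $f_U$ be the average.
> 2. Find a $(p,\gamma)$-concentrated distribution $\hat P$ on the grid with $|\hat P(U)-f_U|\le\eta/2$ for all $U$.
>
> **Output:** $\hat P$.

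*Figure 1. Pseudocode of FedSurvey.*

**Lemma 4.** *If $m\ge8\gamma^{-2}\log(8n/\eta)$, then with probability at least $1-\delta'$, FedSurvey returns a $2\rho$-close distribution.*

*Proof.* With that probability, every $f_U$ is within $\eta/4$ of its mean. By (3), this mean is within $\eta/4$ of $P'(U)$. Thus $P'$ is feasible in step 2, and any feasible $\hat P$ agrees with $P'$ within $\eta$ on all boxes of width $s$. Combine the coupling of Theorem 1 with that of $V'$ and $\mathsf k$. ∎

Recall that $L=\log(pq/\delta)$.

**Theorem 2.** *For every $\delta\in(0,1/2]$, there is a one-round protocol with*
$$C=O(\log^22p),\qquad m=O(L^{12}/\delta^4),\qquad T=(pq/\delta)^{O(\log^22p)}$$
*that is $\delta$-accurate with probability at least $1-\delta$, for all predictors and all instances.*

*Proof.* Run FedSurvey in case (ii), with the $q^2$ statistics $\psi^B_{ij}/B$, $\rho=\delta/(2B)$, and $\delta'=\delta$. The budget is $2s$. Since $1/\gamma=O(L^5/\delta^2)$ and $\log(n/\eta)=O(L^2)$, the bounds on $m$ and $T$ follow. Lemmas 1 and 4 give $5\delta$-accurate weights. Finally, replace $\delta$ by $\delta/5$. ∎

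### 4.2. Improved budget and improved running time

**Theorem 3.** *For every $\delta\in(0,1/2]$, there is a one-round protocol with*
$$C=\lfloor\log_2p\rfloor+2,\qquad m=e^{O(L^2/\delta^2)},\qquad T=e^{O(L^3/\delta^2)}$$
*that is $\delta$-accurate with probability at least $1-\delta$, for all predictors and all instances.*

*Proof.* Let $A=A_{N_0}$ and $\rho=\delta/(2q(\kappa A+1))$. For each $j$, run FedSurvey in case (i), with the statistics $(\psi^{A_r}_{ij}/A)_{i\le q,\,r<N_0}$ and $\delta'=\delta/q$. All statistics in a run share $h_j$, so the budget is $s+1=\lfloor\log_2p\rfloor+2$. The bounds on $m$ and $T$ follow from $\log(1/\rho)=O(L^2/\delta^2)$.

View the right side of (2) as a function $F_j$ of the normalized profile. Its logarithm is $\kappa A$-Lipschitz, and therefore so is $\min(F_j,1)$. On true profiles, $F_j\le1$ by Lemma 2. Let $\hat\beta_j$ be the mean of $\min(F_j,1)$ under the output of run $j$, and let $\bar\beta=\sum_k\lambda_k\beta^\circ(\mathcal D_k)$. By Lemma 4,
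$$|\hat\beta_j-\bar\beta_j|\le2\rho(\kappa A+1)=\delta/q .$$

The vector $(1-\delta)\hat\beta+(2\delta/q)\mathbf 1$ thus dominates $(1-\delta)\bar\beta+(\delta/q)\mathbf 1$ and has total mass at most $1+2\delta$. Let $\alpha$ be its normalization. Lemma 2 and joint convexity give
$$\mathrm{KL}(\mathcal D_\lambda\|h_\alpha)\le\bar\epsilon+4\delta+\log(1+2\delta).$$
Finally, replace $\delta$ by $\delta/6$. ∎

When no domain is rare, adaptivity removes the exhaustive search and lets us trade budget against the number of clients.

**Theorem 4.** *Let $K\ge2$ and $\delta\in(0,1/2]$, and suppose that all frequencies are at least a known $\lambda_0>0$. There is a protocol with*
$$C\le2K\log(2p^2),\qquad m=O\Big(\frac{p^2}{\delta^2}\log^4\frac{pq}{\delta\lambda_0}\Big),$$
*whose number of clients and server time are $\mathrm{poly}(p,q,1/\delta,1/\lambda_0)\,(2p)^{O(\log_K2p)}$. With probability at least $1-\delta$, it returns $\delta$-accurate weights, together with ensembles $g_1,\dots,g_{p'}$ such that*
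$$\mathrm{KL}(\mathcal D_k\|g_{x(k)})\le\epsilon_k+\delta\quad\text{for all }k,$$
*for some map $x$ from the domains onto $\{1,\dots,p'\}$.*

The proof is in Appendix B. Taking $K=2p^c$ gives the last row of the table in Section 1.

### 4.3. Agnostic federated ensembles

The agnostic loss of $h$ is $\max_k\mathrm{KL}(\mathcal D_k\|h)$. By the redundancy–capacity theorem (Gallager, 1968), its minimum over all densities is attained by a mixture of the $\mathcal D_k$ and equals the information radius
$$R=\max_\pi\sum_k\pi_k\mathrm{KL}(\mathcal D_k\|\mathcal D_\pi).$$

**Corollary 1.** *In the setting of Theorem 4, suppose that all $\epsilon_k$ are at most a known $\epsilon$ and that $\tau=\sqrt{(\epsilon+\delta)/2}\le1/2$. When the protocol succeeds, the server can determine, without further communication, an ensemble with agnostic loss at most $R+O(\tau\log(p/\tau))$.*

For $\epsilon=0$, the bound tends to the optimum as $\delta\to0$. For $\epsilon>0$, it is weaker than the existence bound $R+\epsilon$ of Hamer et al. (2020, Theorem 1).

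*Proof.* Let $R'$ be the information radius of the $g_x$, attained by $\sum_x\pi_xg_x$. Output $g=\sum_x((1-\tau)\pi_x+\tau/p')g_x$.

For any prior on $\mathsf k$, Pinsker's inequality lets us couple $Y\sim\mathcal D_{\mathsf k}$ and $Y'\sim g_{x(\mathsf k)}$ so that $E=\mathbf 1[Y\ne Y']$ has mean at most $\tau$. The chain rule gives $I(\mathsf k;Y')\le I(\mathsf k;Y)+H(E)+\tau\log p$. Hence $R'\le R+O(\tau\log(p/\tau))$.

Fix $k$, and let $x=x(k)$ and $\phi=\max(\log(g_x/g),\log\tau)$. The range of $\phi$ has length at most $\log(p/\tau^2)$, and $\phi\le\log(g_x/g)+\tau g/g_x$. Therefore
$$\mathrm{KL}(\mathcal D_k\|g)\le2\tau^2+\mathbb E_{\mathcal D_k}\phi\le2\tau^2+\tau\log(p/\tau^2)+\mathrm{KL}(g_x\|g)+\tau .$$
Since $\mathrm{KL}(g_x\|g)\le R'+2\tau$, the claim follows. ∎

## 5. Lower bounds

Both lower bounds apply to adaptive protocols in which clients may report their entire tables. They rest on the following two-point argument.

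**Lemma 5.** *Consider two instances with the same predictors whose populations are at total variation distance at least $0.9$. Suppose that, for every set $S$ of at most $C$ predictors, the two laws of a client's table on $S$ are within $\tau$ in total variation. Then every protocol with budget $C$ has, on one of the instances, $\mathrm{KL}(\mathcal D_\lambda\|h_\alpha)>0.4$ with probability at least $(1-T2^q\tau)/2$.*

*Proof.* Switch the clients from one instance to the other, one at a time. Fix the protocol's randomness and the data of all other clients. The event that the switched client receives exactly $S$ and that the output lies in a given set is determined by its table on $S$. Summing over $S$ and over clients, the two laws of the output are within $T2^q\tau$.

Any output is at total variation distance at least $0.45$ from one of the populations. By Pinsker's inequality, its relative entropy to that population exceeds $0.4$. ∎

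**Theorem 5.** *Let $q\ge2p$ and $C\le\lfloor\log_2p\rfloor+1$. For all $m$ and $T$, there are $q$ positive probability mass functions on a finite set, and two instances whose domains are equally frequent and are themselves base predictors, with the following property. Every protocol with budget $C$ has, on one of the instances, $\mathrm{KL}(\mathcal D_\lambda\|h_\alpha)>0.4$ with probability at least $0.4$.*

The hard predictors depend on $m$ and $T$ and have very large likelihood ratios. Theorems 3 and 5 together give our main result.

**Corollary 2.** *For $q\ge2p$, the smallest sufficient budget is $\lfloor\log_2p\rfloor+2$.*

The second lower bound shows that more clients cannot replace local samples.

**Theorem 6.** *There is an absolute constant $a$ such that, whenever $p,q\ge(aC)^{4m^2}$, there are $q$ predictors and two instances with $\bar\epsilon\le0.1$ having the following property. For every $T$, no protocol with budget $C$ and $m$ samples per client is $0.3$-accurate with probability greater than $1/2$ on both instances.*

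Both theorems are proved in Appendix C.

## 6. Conclusion

When clients hold enough samples from one of $p$ latent domains, the ensemble bound for density estimation can be approached with a budget that does not depend on the size of the ensemble or on any likelihood ratio. For $q\ge2p$, the optimal worst-case budget is $\lfloor\log_2p\rfloor+2$, and no polylogarithmic budget works with a bounded number of samples per client.

Our sample and client counts are large, and we do not claim that they are optimal. We have not determined whether a logarithmic budget is compatible with polylogarithmic local samples, or with polynomially many clients.

## A. Proofs for low-order comparisons

### A.1. Proof of Lemma 2

Expectations are under $\mathcal D_k$. For $A\ge B$, let $a_{ij}=\exp(\kappa u^A_{ij})$ and $b_j=b^A_j=1/\sum_ia_{ij}$. Since $a_{ij}a_{ji}=1$,
$$\sum_jb_j=\sum_{i,j}a_{ij}b_j^2=\frac12\sum_{i,j}\big(a_{ij}b_j^2+a_{ji}b_i^2\big)\ge\Big(\sum_jb_j\Big)^2 .$$
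Thus $\sum_jb_j\le1$, a known property of reciprocal matrices (Stein & Mizzi, 2007). Averaging over the scales proves the first claim.

Let $h_*=\max_jh_j$, $G_j=\log(h_*/h_j)\ge0$, and $g_*=\min_j\mathbb EG_j$. The quantity $\mathrm{KL}(\mathcal D_k\|h_*)$ lies in $[-\log q,\epsilon_k]$, and $\epsilon_k=\mathrm{KL}(\mathcal D_k\|h_*)+g_*$. It therefore suffices to prove
$$\mathbb E\log(h_*/h_{\tilde\beta})\le g_*+4\delta. \tag{4}$$
The left side is at most $B$, so we may assume $g_*\le B$. Define
$$g_j(A)=\mathbb E\min(G_j,A),\qquad Z(A)=\sum_je^{-\kappa g_j(A)} .$$
The function $Z$ is nonincreasing and takes values in $[e^{-\kappa B},q]$.

We claim that, pointwise,
$$\psi^A_{ij}\le\min(G_j,2A)-\min(G_i,A).$$
If $G_j\ge2A$, the right side is at least $A$. Otherwise it is at least $\max(G_j-G_i,-A)$. Since $G_j-G_i=\log(h_i/h_j)$, the claim holds in both cases.

It follows that $u^A_{ij}\le g_j(2A)-g_i(A)$. Hence $b^A_j\ge\zeta\pi_j$, where
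$$\zeta=\frac{Z(2A)}{Z(A)}\le1,\qquad\pi_j=\frac{e^{-\kappa g_j(2A)}}{Z(2A)} .$$
Consequently,
$$h_{\tilde b^A}\ge(1-\delta)\zeta\sum_j\pi_j\big(h_j+e^{-B}h_*\big)\ge(1-\delta)\,\zeta\,h_*\sum_j\pi_je^{-\min(G_j,2A)} .$$
The Gibbs distribution $\pi$ satisfies $\sum_j\pi_jg_j(2A)\le\min_jg_j(2A)+(\log q)/\kappa\le g_*+\delta$. By Jensen's inequality,
$$\mathbb E\log\frac{h_*}{h_{\tilde b^A}}\le g_*+3\delta+\log\frac{Z(A)}{Z(2A)} .$$
Average over $A=A_0,\dots,A_{N_0-1}$ and use the convexity of $-\log$. The last term telescopes to at most $(\log q+\kappa B)/N_0\le\delta$. This proves (4). ∎

### A.2. Proof of Lemma 3

Let $\mathcal Z$ be the list of the $N$ centers, with repetitions allowed.

**The box $Q'$.** For each center $z$ whose cube is not contained in $Q^{+\xi}$, choose a face constraint $\ell_i\le a_i$ of $Q$ with $\ell_i(z)>a_i+\xi-\gamma$. Here $\ell_i$ is a coordinate or its negative. This gives constraints indexed by $i=1,\dots,M$, with $M\le N$. For thresholds
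$$\theta_i\in[a_i,\;a_i+\xi-2\gamma], \tag{5}$$
let $H_i=\{\ell_i\le\theta_i\}$ and $Q'=\bigcap_iH_i$. Then $Q'$ contains $Q$ and misses every cube not contained in $Q^{+\xi}$.

**The expansion.** A *state* $(U,Y,I)$ consists of a box $U$, a sublist $Y$ of $\mathcal Z$ containing every center whose cube meets $U$, and a set $I$ of indices. It represents the function $\mathbf 1_U\prod_{l\in I}\mathbf 1_{H_l}$ on $\mathcal X$. Start from $(\mathbb R^n,\mathcal Z,\{1,\dots,M\})$.

A state with $Y$ empty represents zero and is dropped. Otherwise, let $t_i$ be the $\lceil|Y|/K\rceil$-th largest value of $\ell_i$ on $Y$, and distinguish two cases.

*(a) Some $i\in I$ has $\theta_i<t_i-\gamma$.* The cubes with $\ell_i(z)\ge t_i$ miss $H_i$. Move to the state
$$(U\cap H_i,\;Y\cap\{\ell_i<t_i\},\;I),$$
which represents the same function.

*(b) There is no such index.* Let $F=\{l\in I:\theta_l<t_l+\gamma\}$ and $I_i=F\cup\{l\in I:l<i\}$. Splitting according to the first violated constraint outside $F$ gives
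$$\prod_{l\in I}\mathbf 1_{H_l}=\prod_{l\in F}\mathbf 1_{H_l}-\sum_{i\in I\setminus F}\mathbf 1_{H_i^c}\prod_{l\in I_i}\mathbf 1_{H_l}.$$
Emit the box $U\cap\bigcap_{l\in F}H_l$. For each $i\in I\setminus F$, move with the opposite sign to
$$(U\setminus H_i,\;Y\cap\{\ell_i>t_i\},\;I_i).$$
This is a valid state, because a cube that meets $H_i^c$ has $\ell_i(z)+\gamma>\theta_i\ge t_i+\gamma$.

Every move multiplies $|Y|$ by at most $1-1/K$, and a move of type (b) multiplies it by at most $1/K$. A surviving state is therefore reached in at most $w=\lfloor\log N/\log\frac K{K-1}\rfloor$ moves, of which at most $\lfloor\log_KN\rfloor$ have type (b). Only case (b) branches, into at most $N$ states. Hence at most $W$ boxes are emitted, each of width $w+|F|$. It remains to choose thresholds that keep $F$ small.

**Case (i).** The interval (5) is longer than $2N\gamma$, so we can choose $\theta_i$ at distance greater than $\gamma$ from every value $\ell_i(z)$. Then $F$ is always empty. The construction is explicit and has the stated running time.

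**Case (ii).** Let $\theta_i=a_i+\xi-2\gamma-E_i$, where the $E_i$ are independent and $\Pr[E_i>x]=2^{-x/(2\gamma)}$ for $x\ge0$. Condition (5) fails for some $i$ with probability at most $1/4$. Moreover, for every real $t$,
$$\Pr[\theta_i<t-\gamma]\ge\tfrac12\Pr[\theta_i<t+\gamma]. \tag{6}$$

Fix a sequence of at most $w$ moves, each specified by its type and its index, that leaves $Y$ nonempty. The sequence determines all the lists $Y$ and pivots $t_l$ along it, independently of the thresholds. If the expansion follows this sequence, then the resulting index set is
$$I=\{l:\theta_l<c_l\}.$$
Here $c_l$ is the smallest value of $t_l+\gamma$ at a type (b) move of the sequence with index $i\le l$, or $+\infty$ if there is none. The numbers $c_l$ are deterministic.

Now let $t_l$ denote the pivots of the final state, and define
$$J=\{l:c_l\ge t_l-\gamma\},\qquad J'=\{l\in J:\theta_l<t_l+\gamma\}.$$
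Suppose that this state is reached and falls in case (b). Each $l\in F$ has $t_l-\gamma\le\theta_l<c_l$, so $F\subseteq J'$. Also, no $l\in J$ has $\theta_l<t_l-\gamma$, since such an index would belong to $I$ and trigger case (a). Conditioning on $J'$ and using independence and (6), the probability that the state is reached, falls in case (b), and has $|F|\ge r$ is at most $2^{-r}$.

There are at most $(2N+1)^w$ sequences. Take $r=\lceil w\log_2(2N+1)\rceil+1$. With probability at least $1/4$, condition (5) holds and every emitted box has width $w+r-1\le5\log_2^2N$. ∎

## B. Guarantee for the adaptive protocol (Theorem 4)

Use the $n=q^2$ statistics $\psi^B_{ij}/B$, and set
$$\frac1\gamma=\Big\lceil\frac{10pB}\delta\Big\rceil,\quad N=2p^2,\quad W=(N+1)^{\lfloor\log_KN\rfloor},\quad\eta=\frac1W\min\Big(\frac{\lambda_0}3,\frac\delta{pB}\Big).$$
The protocol estimates $P'(U)$ for at most $M=3n/\gamma+np^2W$ adaptively chosen boxes $U$. Each estimate uses one bit from each of $O(\eta^{-2}\log(M/\delta))$ new clients. Take $m=\lceil8\gamma^{-2}\log(4n/\eta)\rceil$. By (3) and Hoeffding's inequality, all estimates are within $\eta$ with probability at least $1-\delta$. Assume that they are.

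**Cells.** For each coordinate $i$ and grid value $t$, estimate the probability of $\{|v_i-t|\le2\gamma\}$. Keep the interval $[t-2\gamma,t+2\gamma]$ if the estimate is at least $\lambda_0/2$.

Each projection $[u_{k,i}-\gamma,u_{k,i}+\gamma]$ lies in a kept interval, and each kept interval meets such a projection. The union of the kept intervals therefore has at most $p$ components, of total length at most $10p\gamma$. Call these components *cells* and number them in increasing order. The cube of radius $\gamma$ around $u_k$ lies in a product of cells, which defines a word $x(k)\in\{1,\dots,p\}^n$.

**Words.** Suppose that the distinct prefixes of length $i-1$ of these words are known. They have at most $p^2$ one-letter extensions, which we call candidates. Apply Lemma 3(i) to cubes of radius $1/(5N)$ around the candidates, repeated as needed to make $N$ cubes, with $Q$ a single candidate. Since $\xi<1$, the lemma expresses the indicator of that candidate, on the set of candidates, as a signed sum of at most $W$ boxes of width at most $K\log N$.

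A constraint on cell numbers corresponds to a constraint on $V'$. Each box can thus be queried with at most $2K\log N$ predictors, and each candidate's probability is estimated within $W\eta\le\lambda_0/3$. The true prefixes are exactly the candidates whose estimate is at least $\lambda_0/2$.

**Weights.** After $n$ steps, the server knows all the words, and knows their probabilities within $\delta/B$ in $\ell_1$ norm. Normalize these probabilities, and represent each word $x$ by a point $v_x$ in its product of cells. Since $\|v_{x(k)}-u_k\|_\infty\le\delta/B$, the resulting distribution is $(\delta/B)$-close.

Compute each $\beta(Bv_x)$ by linear programming and set $g_x=h_{\tilde\beta(Bv_x)}$. Lemma 1 gives both conclusions after $\delta$ is replaced by $\delta/5$. The resource bounds follow from $W=(2p)^{O(\log_K2p)}$. ∎

## C. Proofs of the lower bounds

### C.1. Proof of Theorem 5

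Let $d=\lfloor\log_2p\rfloor+1$. We construct $2^d\le q$ predictors indexed by $z\in\{0,1\}^d$, and add copies to reach $q$.

**The predictors.** Let $\Gamma$ be a large integer and $n_i=\Gamma^{d+1-i}$. An array $g$ has one entry $g_\bot\in\{1,\dots,n_0\}$ at level $0$. At level $i\in\{1,\dots,d\}$, it has one entry $g_v\in\{1,\dots,n_i\}$ for each $v\in\{0,1\}^{i-1}$. Let $\mathcal G$ be the set of arrays. For $x\in\{0,1\}^d$ and a string $v$ of length at most $d$, define
$$\Phi_x(v)=g_\bot+\sum_{i\le|v|:\;v_i\ne x_i}g_{v_{<i}} .$$
Let $\mathcal Y$ be the set of triples $(x,g,t)$ with $1\le t\le2^{g_\bot}$, and let
$$h_z(x,g,t)=\frac{2^{-\Phi_x(z)}}{Z\,|\mathcal G|},\qquad Z=\prod_{i=1}^d\Big(1+\frac1{n_i}\sum_{j=1}^{n_i}2^{-j}\Big)\le\Big(1+\frac1\Gamma\Big)^d .$$
Summing over $t$, $x$, and $g$ shows that each $h_z$ is a probability mass function. Under $h_x$, the first component equals $x$ with probability $1/Z$, and given this event $g$ is uniform.

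The first instance is uniform over the predictors $h_x$ with $x$ of even parity, and the second over those of odd parity. Each has $2^{d-1}\le p$ domains. Their populations are at total variation distance at least $2/Z-1$, which tends to one as $\Gamma\to\infty$.

**Indistinguishability.** Fix a nonempty set $S$ of at most $d$ strings. Its prefix tree has at most $d-1$ branching nodes. Hence there is a level $i$ such that, on $S$, the bit $z_i$ is a function of the prefix $z_{<i}$. Let $x'$ be $x$ with bit $i$ flipped. We claim that, for uniform $g$, the vectors $(\Phi_x(z))_{z\in S}$ and $(\Phi_{x'}(z))_{z\in S}$ have laws within $2^d/\Gamma$.

Condition on the entries at levels $i$ and above. For $z\in S$, the difference $\Phi_{x'}(z)-\Phi_x(z)$ equals $\pm g_{z_{<i}}$, with a sign determined by $z_i$ and hence by $z_{<i}$. It can therefore be written as $\phi(z_{<i})$, for a fixed integer-valued function $\phi$ on $\{0,1\}^{i-1}$ with $|\phi|\le n_i$.

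Extend $\phi$ to shorter strings by $\phi(v)=\phi(v\,x_{|v|+1})$. Add $\phi(\emptyset)$ to $g_\bot$. For $|v|<i-1$, add $\phi(v\,\bar x_{|v|+1})-\phi(v)$ to $g_v$, where the bar denotes the complementary bit. By induction on length, this shift adds $\phi(v)$ to $\Phi_x(v)$ whenever $|v|\le i-1$. It thus turns $\Phi_x(z)$ into $\Phi_{x'}(z)$ for all $z\in S$.

The shift moves $2^{i-1}$ independent uniform entries, each by at most $2n_i$, and each of them has a range of size at least $\Gamma n_i$. It changes their joint law by at most $2^d/\Gamma$, which proves the claim.

Flipping bit $i$ is a bijection between even and odd strings. The two laws of a client's table on $S$ are consequently within
$$\tau=m\big(2^d/\Gamma+2(1-1/Z)\big).$$
This tends to zero as $\Gamma\to\infty$, and Lemma 5 completes the proof. ∎

### C.2. Proof of Theorem 6

Let $b$ be a large absolute constant, let $n$ be the least power of two with $n\ge(bC)^{4m}$, and let $\mathcal Y=\{0,1\}^n$. Write $[y]$ for the point mass at $y$, and let $v_i=[e_i]-[0]$, where $e_i$ is the $i$th unit vector. Two signed measures on $\mathcal Y$ or $\mathcal Y^m$ are *equivalent*, written $\equiv$, if they agree whenever all samples are restricted to the same set of at most $C$ coordinates. The norm of a signed measure is its total absolute mass.

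**Step 1: sums of the $v_i$ have equivalents of small norm.** For $A\subseteq\{1,\dots,n\}$, let $\pi_{A,t}$ be the product measure with mean $t$ on the coordinates in $A$ and zero elsewhere. Its derivative at $t=0$ is $\sum_{i\in A}v_i$. Its marginals on $C$ coordinates are polynomials in $t$ of degree at most $C$.

As in Nisan and Szegedy (1994), we use Markov's inequality $|f'(0)|\le2C^2\max_{[0,1]}|f|$ for such polynomials. By duality, there is a signed measure $\varphi$ on $[0,1]$ of norm at most $2C^2$ with $f'(0)=\int f\,d\varphi$ for all of them. Hence $\sum_{i\in A}v_i\equiv\int\pi_{A,t}\,d\varphi(t)$.

For each Walsh character $\chi:\{1,\dots,n\}\to\{\pm1\}$, the measure $v_\chi=\sum_i\chi(i)v_i$ is therefore equivalent to a measure $w_\chi$ of norm at most $4C^2$.

**Step 2: passing to $m$ samples.** Let $\mathrm{Sym}$ denote the average over permutations of the samples. Then
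$$\frac1n\sum_i[e_i]^{\otimes m}-[0]^{\otimes m}=\frac1n\sum_{j=1}^m\binom mj\mathrm{Sym}\Big(\sum_iv_i^{\otimes j}\otimes[0]^{\otimes(m-j)}\Big). \tag{7}$$
By orthogonality of characters, $\sum_iv_i^{\otimes j}$ is the average of $v_{\chi_1}\otimes\dots\otimes v_{\chi_j}$ over the $n^{j-1}$ tuples with $\chi_1\cdots\chi_j=1$.

Replace each $v_\chi$ by $w_\chi$ and split it into positive and negative parts. Then (7) is equivalent to a combination of at most $2^{m+1}n^{m-1}$ symmetrized products of probability measures, with total absolute coefficient at most $(1+4C^2)^m/n$. To each product, apply the polarization identity
$$\mathrm{Sym}(\mu_1\otimes\dots\otimes\mu_m)=\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}\frac{|J|^m}{m!}\Big(\frac1{|J|}\sum_{l\in J}\mu_l\Big)^{\otimes m},$$
whose absolute coefficients sum to at most $(2e)^m$. We obtain probability measures $\pi_1,\dots,\pi_r$, with $r\le2\cdot4^mn^{m-1}\le n^m$, such that
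$$\frac1n\sum_i[e_i]^{\otimes m}-[0]^{\otimes m}\equiv\sum_{k=1}^rc_k\pi_k^{\otimes m},\qquad\sum_k|c_k|\le\frac{(28C^2)^m}{n}\le\frac1{\sqrt n}. \tag{8}$$

**Step 3: the instances.** Comparing total masses in (8) gives $\sum_kc_k^+=\sum_kc_k^-$. Call this value $c$. The first instance has the domains $[e_i]$ with weights $1/n$ and the domains $\pi_k$ with weights $c_k^-$. The second has the domain $[0]$ with weight $1$ and the domains $\pi_k$ with weights $c_k^+$. Divide all weights by $1+c$.

By (8), the laws of a client's data under the two instances are equivalent. The populations differ at the point $0$ by at least $(1-c)/(1+c)\ge0.9$. Each instance has at most $2n^m\le(2bC)^{4m^2}$ domains.

**Step 4: the predictors.** Let $\Gamma=n^{m+1}$ and take the base measure
$$\omega=\Gamma^2[0]+\Gamma\sum_i[e_i]+\sum_k\pi_k ,$$
whose mass is at most $\Gamma^2(1+2/n)$. Let $h_0$ be the constant density. For $1\le i\le n$, let $h_i(y)$ be proportional to $y_i+\Gamma^{-2}$. Its normalizer is at most $\Gamma+r+2\le\Gamma(1+3/n)$. Add copies to reach $q$ predictors.

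Each predictor depends on at most one coordinate, so the tables on any $C$ predictors have identical laws under the two instances. Moreover,
$$\mathrm{KL}([0]\,\|\,h_0)\le\frac2n,\qquad\mathrm{KL}([e_i]\,\|\,h_i)\le\frac3n,\qquad\mathrm{KL}(\pi_k\|h_0)\le\log\omega(\mathcal Y)=O(\log^2n).$$
Thus $\bar\epsilon=O(n^{-1/2}\log^2n)\le0.1$ in both instances when $b$ is large enough. Lemma 5 with $\tau=0$ proves the theorem, with $a=2b$. ∎
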